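# Computing Time and Convergence Rates for Predictive Densities of Generalized Linear Models with a Symmetric Tensor Predictor

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies how much computation a given predictive accuracy requires in normal, logit and probit regression on a symmetric tensor predictor of order $D$ with $V=n^{\xi}$ nodes, $0<\xi\le 1/2$. The predictor has bounded entries and an otherwise arbitrary distribution. The coefficient has polylogarithmic rank and node norms with a bounded sum. A spike-and-slab posterior is known to reach squared Hellinger error $V/n$ in this setting, up to logarithms. For every $D$, we attain that rate, up to logarithms, in time $\exp\{n^{\min(\xi,\,1-2\xi)+o(1)}\}$. Assuming the low-degree hypothesis for an explicit Gaussian testing problem, we show that this exponent cannot be lowered. Under the same hypothesis we determine the best rate exponent for every subexponential time budget when $D=2$, and for polynomial time when $D$ is arbitrary. For $D\ge3$ and intermediate budgets, our bounds agree in specified ranges and leave a gap in others. All upper bounds are unconditional.

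**Keywords:** Low-degree polynomials; Low-rank tensor decomposition; Predictive density; Statistical-computational tradeoff; Symmetric tensor

## 1 | INTRODUCTION

Brain connectomes and other relational measurements lead to regressions of a scalar response on a symmetric tensor with labeled nodes. A tensor of order $D$ on $V$ nodes has about $V^D$ cells, and an unstructured regression on these cells has squared prediction error of order $V^D/n$. Low-rank models replace the cell coefficients by one short latent vector per node (Guha and Rodriguez, 2018), with the aim of reducing this error to about $V/n$.

Guhaniyogi and Guha (n.d.), henceforth GG, show that a spike-and-slab posterior achieves this aim in generalized linear models (GLMs). They assume that the predictor has bounded entries and that the norms of the true latent vectors have a bounded sum. They impose no condition on the dependence between cells, which matters because the cells of a network can be strongly dependent. Each Markov chain update for their posterior is inexpensive. Their theory leaves open how much computation is needed in total to realize the rate, by sampling or by any other means.

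Computational theory for tensor regression has mostly concerned special designs. For independent Gaussian cells, Luo and Zhang (2024) find a gap between statistical and computational limits at orders three and above, whereas the matrix case has none. Barak and Moitra (2016) and Foster and Risteski (2019) analyze polynomial time relaxations for tensor completion. Tradeoffs between subexponential time and signal strength are known for spiked models with independent noise (Wein et al., 2019; Choo and d'Orsi, 2021; Ding et al., 2024). For sparse vector regression, dependent predictors are known to create computational obstacles (Zhang et al., 2014; Kelner et al., 2024; Buhai et al., 2024). These results do not determine the attainable rates in the setting of GG.

We give upper and lower bounds for that setting as functions of the time budget. Let $V=n^\xi$ with $\xi\le1/2$, and let the rank be polylogarithmic. The lower bounds are proved for polynomial tests, and extend to all algorithms under a low-degree hypothesis stated in Section 3. Subject to that hypothesis, and ignoring factors $n^{o(1)}$, three conclusions follow.

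1. The logarithm of the time needed to reach the rate $V/n$ is $\min(V,n/V^2)$, whatever the order $D$. The most expensive case is $V=n^{1/3}$.
2. The best polynomial time rate is $\min(V^D/n,\,n^{-1/2})$. Vectorized regression already attains it, so low rank gives no worst-case gain in polynomial time, even for a rank one matrix.
3. For network predictors ($D=2$), the best rate in time $e^{t}$, $t\le V$, is
$$\frac Vn+\min\Big\{\frac{V^2}{tn},\ \frac1{\sqrt{tn}}\Big\}.$$

The upper bounds rest on two devices. The first guesses a random sample of $t$ nodes and expands the regression function around it. The higher order terms of the expansion then lie in a small convex set, for every design. The second is a sum-of-squares bound that uses only the dimension of a space of polynomials, and so applies to every design and every order.

Section 2 sets out the model and the notion of computing time. Section 3 states the results, and Section 4 discusses what remains open. The appendices contain the proofs.

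## 2 | PROBLEM SETTING

### 2.1 | Notations

The order $D\ge2$ is fixed and $V\ge 2D$. Let $\mathcal K=\{k:1\le k_1<\dots<k_D\le V\}$. A symmetric tensor $X$ with zero diagonal entries defines the symmetric multilinear form
$$X[v_1,\dots,v_D]=\frac1{D!}\sum_{k\in\{1,\dots,V\}^D}x_k\,v_{1,k_1}\cdots v_{D,k_D}.$$
Thus $X[\gamma,\dots,\gamma]=\sum_{k\in\mathcal K}x_k\gamma_{k_1}\cdots\gamma_{k_D}$. If all $|x_k|\le1$, the form is bounded in absolute value by $\prod_l\|v_l\|_1$. We write $\|\cdot\|$ for the Euclidean norm and $e_h$ for the coordinate vectors. The letter $C$ denotes constants that depend only on $D$ and may change from line to line.

### 2.2 | Modeling Framework

The pairs $(X_i,y_i)$, $i=1,\dots,n$, are independent, with $X_i\sim\nu$ and $y_i\mid X_i\sim g_{\alpha_0(X_i)}$. Here $g_\alpha$ is either $N(\alpha,1)$ or the Bernoulli law with logit or probit link. Its mean is denoted by $\mu(\alpha)$. The linear predictor is
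$$\alpha_0(X)=\sum_{r=1}^R X[\gamma^{(r)},\dots,\gamma^{(r)}].$$
Let $\tilde\gamma_h=(\gamma^{(1)}_h,\dots,\gamma^{(R)}_h)$ be the latent vector of node $h$. The class $\mathcal P(V,R)$ consists of all such models with
$$|x_k|\le1\ \ \nu\text{-almost surely},\qquad \sum_{h=1}^V\|\tilde\gamma_h\|\le1. \tag{1}$$
These are the boundedness conditions of GG, with the constants normalized to one. Components may vanish, so $R$ is only an upper bound on the rank. By (1), each $\|\gamma^{(r)}\|_1\le1$, the cell coefficients have $\ell_1$ norm at most one, and $|\alpha_0|\le1$.

The loss of an estimate $\hat\alpha(\cdot)$ is
$$d_H^2=\iint\Big(\sqrt{g_{\hat\alpha(X)}}-\sqrt{g_{\alpha_0(X)}}\Big)^2\,dy\,\nu(dX),$$
with counting measure in $y$ for a binary response. Let $\bar\alpha$ be $\hat\alpha$ truncated to $[-1,1]$. Then
$$C^{-1}\int(\bar\alpha-\alpha_0)^2d\nu\ \le\ d_H^2\ \le\ \tfrac14\int(\hat\alpha-\alpha_0)^2d\nu. \tag{2}$$
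The upper bound holds because the Fisher information is at most one. The lower bound follows by comparing the probabilities of $\{y>0\}$.

### 2.3 | Computing Time

A *procedure* is a randomized algorithm that receives $R$, the data and a new tensor $X$, and returns $\hat\alpha(X)$. Its random bits are shared across values of $X$, and its running time is the time for one evaluation. The function $\hat\alpha$ need not be linear or of low rank. Real inputs and elementary functions are handled to polynomially many bits, and we suppress the resulting negligible rounding errors.

## 3 | CONVERGENCE RATE ANALYSIS

### 3.1 | Attainable Rates

Fix tensors $X_1,\dots,X_m$ with entries in $[-1,1]$ and an integer $t\ge1$. Let $\mathcal S_t$ be the set of averages of $t$ vectors from $\{0,\pm e_1,\dots,\pm e_V\}$, so that $|\mathcal S_t|\le(2V+1)^t$. For $a\in\mathcal S_t$, let $\mathcal L_j(a)\subset\mathbb R^m$ be the span of the $V^j$ vectors
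$$\big(X_i[e_{h_1},\dots,e_{h_j},a,\dots,a]\big)_{i\le m}.$$
Let $\mathcal A$ consist of $0$ and the vectors $\pm A/\|A\|$, where $A$ ranges over the nonzero vectors
$$A=\big(X_i[b_1-a,\dots,b_l-a,a,\dots,a]\big)_{i\le m},\qquad 1\le l\le D,\quad a,b_1,\dots,b_l\in\mathcal S_t. \tag{3}$$
Then $\log|\mathcal A|\le Ct\log V$. The first lemma combines Maurey's sampling argument (Pisier, 1981) with an expansion in the manner of Hoeffding (1948).

**Lemma 1** *There is a constant $C_D$ with the following property. For every $1\le j<D$ and every $\gamma$ with $\|\gamma\|_1\le1$, some $a\in\mathcal S_t$ satisfies*
$$\big(X_i[\gamma,\dots,\gamma]\big)_{i\le m}\in\mathcal L_j(a)+C_D\sqrt m\;t^{-(j+1)/2}\operatorname{conv}(\mathcal A).$$

The second lemma concerns the relaxations of Lasserre (2001). A *pseudo-expectation* of degree $4tD$ is a linear functional $\tilde E$ on polynomials of degree at most $4tD$ such that $\tilde E1=1$ and $\tilde EF^2\ge0$ whenever $\deg F\le2tD$.

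**Lemma 2** *Let $P_1,\dots,P_m$ be real polynomials of degree at most $D$ in $p$ variables. Let $\epsilon_1,\dots,\epsilon_m$ be independent and centered, with $E\epsilon_i^{2k}\le k!\,\sigma^{2k}$ for all $k$. Put $G=\sum_i\epsilon_iP_i$ and $S=\sum_iP_i^2$. There is a nonnegative function $Y$ of $\epsilon$ with*
$$EY\le(\pi\sigma)^{2t}\,t!\binom{p+tD}{tD}$$
*such that $\tilde EG^{2t}\le Y\,\tilde ES^t$ for all pseudo-expectations of degree $4tD$ simultaneously.*

The bound on $EY$ does not involve the coefficients of the $P_i$, so it is unaffected by collinearity. A related dimension count appears in the noiseless setting of Johnston et al. (2023).

**Theorem 3** *Let $1\le t\le V$. Each of the following bounds is attained by a procedure, uniformly over $\mathcal P(V,R)$.*

*(a) For each $1\le j<D$, in time $n^CV^{CRt}$,*
$$E\,d_H^2\le CR^{3/2}\Big\{\frac{V^j+t\log V}{n}+\sqrt{\frac{\log V}{n\,t^{j}}}\Big\}.$$

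*(b) In time $n^CV^{CRt}$,*
$$E\,d_H^2\le \frac{C(RV)^D}{t^{D-1}\,n}.$$

*(c) In time $(nV)^C$,* $\;E\,d_H^2\le C\min\{V^D/n,\ \sqrt{\log V/n}\}$.

**Remark 1:** Part (c) gives the classical rates of linear and convex aggregation (Tsybakov, 2003), and is included for comparison. It already matches or improves on $V/n$, up to a logarithm, when $V\ge\sqrt n$. This is why we concentrate on $V\le\sqrt n$.

### 3.2 | Lower Bounds and Main Consequences

Fix $2\le j\le D$ and sequences $V=V_n$, $t=t_n$. Put
$$M_*=\min\Big\{\frac{V^j}{t^{j-1}},\ \sqrt{\frac n{t^{j-1}}}\Big\},$$
and assume $M_*\ge t\log^3n$. Let $B$ be the largest integer with $tB^{2j}\le D^{-j}M_*$, and set
$$M_0=tB^{2j},\quad M=\lceil M_0/\log n\rceil,\quad s=tB,\quad N=tB^2,\quad K=(M/t)^{1/4}.$$
Draw a unit vector $u\in\mathbb R^N$ by splitting the coordinates into $s$ blocks of size $B$ and placing $\pm s^{-1/2}$ at one position of each block. Positions and signs are uniform and independent. Let $U=u_1\otimes\dots\otimes u_j$ for independent copies of $u$.

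We observe $M$ pairs $(v_i,Z_i)\in\mathbb R\times\mathbb R^{N^j}$. Under $H_0$ all coordinates are independent standard normal. Under $H_1$ a single $U$ is drawn, and
$$Z_i=K^{-1}(v_i+w_i/n)\,U+Z_i^\perp, \tag{4}$$
where, given $U$, the variables $v_i,w_i\sim N(0,1)$ and $Z_i^\perp\sim N(0,I-UU')$ are independent. Thus the predictor varies little in the one direction that determines the response. This use of a negative spike comes from work on sparse regression (Brennan and Bresler, 2020; Kelner et al., 2024; Buhai et al., 2024).

**Theorem 4** *For the testing problem (4), the following hold as $n\to\infty$.*

*(a) Uniformly over polynomials $F$ of degree at most $2t$ in the observations,*
$$|E_{H_1}F-E_{H_0}F|\le o(1)\sqrt{\operatorname{Var}_{H_0}F}.$$

*(b) Suppose that, for one of the three response models, a procedure has $d_H^2\le M_*/(n\log^3n)$ with probability tending to one, uniformly over $\mathcal P(V,1)$. Then $M$ calls to it and polynomial additional time give a test of $H_0$ against $H_1$ with both errors tending to zero.*

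To pass from polynomials to all algorithms we use the following instance of the low-degree conjecture (Hopkins, 2018; Kunisky et al., 2019).

**Hypothesis (L).** *For problem (4) with $V=\lfloor n^\xi\rfloor$ and $t=\lceil n^{\delta_1}\rceil$, $\delta_1>0$, no algorithm running in time $\exp(n^{\delta})$ with $\delta<\delta_1$ has both errors tending to zero.*

This hypothesis is unproved. Theorem 4(a) is the usual form of evidence for such a statement in spiked Gaussian models. General versions of the conjecture have counterexamples (Holmgren and Wein, 2021; Buhai et al., 2025), and we assume it only for (4).

Now let $V=\lfloor n^\xi\rfloor$ with $0<\xi\le1/2$, let $R\le(\log n)^{O(1)}$, and let $0\le\delta\le\xi$. Define $\beta(\xi,\delta)$ as the infimum of the $\beta$ for which some procedure with running time $\exp\{n^{\delta+o(1)}\}$ satisfies $\sup_{\mathcal P(V,R)}E\,d_H^2=O(n^{\beta-1})$. Put
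$$\beta_-=\max_{1\le j\le D}\ \min\Big\{j\xi-(j-1)\delta,\ \frac{1-(j-1)\delta}2\Big\},$$
$$\beta_+=\min\Big[D\xi-(D-1)\delta,\ \min_{1\le j<D}\max\Big\{j\xi,\frac{1-j\delta}2\Big\}\Big].$$

**Corollary 5** *Unconditionally, $\xi\le\beta(\xi,\delta)\le\beta_+$. Under Hypothesis (L), also $\beta(\xi,\delta)\ge\beta_-$, and the following hold.*

*(a) For every $D$, $\beta(\xi,\delta)=\xi$ if and only if $\delta\ge\min(\xi,1-2\xi)$.*

*(b) For every $D$, $\beta(\xi,0)=\min(D\xi,1/2)$, and this exponent is attained in polynomial time.*

*(c) For $D=2$, $\beta(\xi,\delta)=\max\big[\xi,\ \min\{2\xi-\delta,\ (1-\delta)/2\}\big]$.*

*(d) For every $D$, $\beta(\xi,\delta)=\max\{\xi,(1-\delta)/2\}$ when $4\xi\ge1+\delta$, and $\beta(\xi,\delta)=D\xi-(D-1)\delta$ when $2D\xi\le1+(D-1)\delta$.*

**Remark 2:** The rate in (a) is attained up to logarithms by Theorem 3(b) with $t=V$ when $\xi\le1/3$. When $\xi>1/3$ it is attained by Theorem 3(a) with $j=1$ and $t=\lceil n/V^2\rceil$. In the latter range the time is far below the $\exp\{V^{1+o(1)}\}$ of a grid search over the latent vectors.

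**Remark 3:** Corollary 4 of GG states that, under (1), with fitted rank above the true rank and at most of order $(\log n)^z$, their posterior concentrates on $d_H^2=O\{n^{\xi-1}(\log n)^{z+2}\}$. A draw from that posterior therefore meets the condition of Theorem 4(b) with $j=2$ and $t=\lceil n^{\delta_1}\rceil$, for any $0<\delta_1<\min(\xi,1-2\xi)$. Hence, for $\xi<1/2$ and under (L), no sampler with time $\exp(n^\delta)$, $\delta<\min(\xi,1-2\xi)$, has vanishing expected total variation error uniformly over $\mathcal P(V,1)$. This is a worst-case statement over designs, and is consistent with good mixing on particular data sets.

## 4 | CONCLUSION

With bounded predictors, summable node norms, polylogarithmic rank and $V=n^\xi\le\sqrt n$, the posterior rate $V/n$ can be reached in time $\exp\{n^{\min(\xi,1-2\xi)+o(1)}\}$. Under Hypothesis (L) this exponent is optimal, and for network predictors the whole tradeoff between time and rate is determined.

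Two questions remain. For $D\ge3$ and $\delta>0$, the exponents $\beta_-$ and $\beta_+$ can differ between the two ranges of Corollary 5(d). Replacing $V^j$ by $V^j/t^{j-1}$ in Theorem 3(a) would close this gap, and we have not proved such a bound. It would also be valuable to derive Hypothesis (L) from a more established computational assumption.

## APPENDIX A

We first reduce prediction to a fixed design problem, using a leave-one-out argument in the spirit of Haussler et al. (1994). Let $m=n+1$. In the *fixed design problem*, $X_1,\dots,X_m$ are given, $\alpha_i=\alpha_0(X_i)$, and we observe $z_i=2\eta_iy_i$ for independent fair bits $\eta_i$. The errors $\epsilon_i=z_i-\mu(\alpha_i)$ are independent and centered. Since $|\alpha_i|\le1$, they are sub-Gaussian with an absolute constant.

**Lemma 6** *Suppose an algorithm for the fixed design problem returns $f\in\mathbb R^m$ with $E\|f-\alpha\|^2\le\Delta$ whenever (1) holds. Then one call to it gives a procedure with $E\,d_H^2\le\Delta/(2m)$.*

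**Proof** Take the new tensor as $X_m$, set $z_m=0$, and draw $\eta_1,\dots,\eta_n$. Run the algorithm on the $m$ points in random order and return $f_m$. If instead all $m$ triples $(X_i,y_i,\eta_i)$ were independent and identically distributed, exchangeability would give $E(f_m-\alpha_m)^2\le\Delta/m$. Our procedure is that experiment conditioned on $\eta_m=0$, an event of probability $1/2$. Its mean squared error is therefore at most $2\Delta/m$. Apply (2). ∎

**Proof of Lemma 1**

Let a *draw* equal $\operatorname{sign}(\gamma_h)e_h$ with probability $|\gamma_h|$, and $0$ with the remaining probability. Its mean is $\gamma$. Let $a,b_1,\dots,b_D$ be independent averages of $t$ independent draws, and let $A_l$ be the vector in (3). We claim that
$$E\|A_l\|^2\le Cm\,t^{-l}. \tag{5}$$

Write $b_k-a=(b_k-\gamma)-(a-\gamma)$ and $a=\gamma+(a-\gamma)$. Each coordinate of $A_l$ becomes a signed sum of $2^D$ values of the form $X_i[\cdot]$. In each of them some number $l'\ge l$ of the arguments are centered averages, and the others equal $\gamma$.

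The square of such a value is $t^{-2l'}$ times a sum over $2l'$-tuples of centered draws, with each term bounded by $4^D$. By multilinearity, a term has mean zero if some draw occurs in it exactly once. The remaining tuples contain at most $l'$ distinct draws, so there are at most $Ct^{l'}$ of them. This proves (5).

Since $E(A_l\mid a)$ has $\gamma-a$ in its first $l$ arguments, the binomial expansion gives
$$\big(X_i[\gamma,\dots,\gamma]\big)_i=\sum_{l=0}^D\binom Dl E(A_l\mid a),$$
where $A_0=(X_i[a,\dots,a])_i$. The terms with $l\le j$ belong to $\mathcal L_j(a)$. Each other term belongs to $\binom DlE(\|A_l\|\mid a)\operatorname{conv}(\mathcal A)$. By (5), the sum of these multipliers has mean at most $C_D\sqrt m\,t^{-(j+1)/2}$. Choose $a$ for which the sum does not exceed its mean. ∎

**Proof of Lemma 2**

Write $F\preceq F'$ when $F'-F$ is a sum of squares. Every nonnegative form in two variables is a sum of squares, and remains one when polynomials are substituted for its variables.

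Let $\epsilon'$ be an independent copy of $\epsilon$, and let $\phi_i$ be independent and uniform on $(-\pi/2,\pi/2)$. Put
$$\omega_i=\tfrac\pi2(\epsilon_i-\epsilon_i')\exp(\sqrt{-1}\,\phi_i).$$
The $\omega_i$ are independent and rotation invariant. They satisfy $E(\operatorname{Re}\omega_i\mid\epsilon)=\epsilon_i$ and $E|\omega_i|^{2k}\le k!(\pi\sigma)^{2k}$.

For multi-indices $\tau$ with $|\tau|=t$, set $\Omega_\tau=(t!/\tau!)^{1/2}\omega^\tau$ and $\Phi_\tau=(t!/\tau!)^{1/2}P^\tau$. Then
$$\Big(\sum_i\omega_iP_i\Big)^t=\sum_\tau\Omega_\tau\Phi_\tau,\qquad \sum_\tau\Phi_\tau^2=S^t.$$
The coordinates of $\Phi$ are polynomials of degree at most $tD$. Its values therefore span a real subspace of dimension at most $H=\binom{p+tD}{tD}$. Let $\Pi$ be the orthogonal projection onto this subspace.

By rotation invariance, $E\Omega\Omega^*$ is diagonal, with entries at most $t!(\pi\sigma)^{2t}$. Hence $E\|\Pi\Omega\|^2\le t!(\pi\sigma)^{2t}H$.

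Put $J=\sum_i(\operatorname{Re}\omega_i)P_i$. We have
$$G^{2t}+2tG^{2t-1}(J-G)\ \preceq\ J^{2t}\ \preceq\ \Big|\sum_\tau(\Pi\Omega)_\tau\Phi_\tau\Big|^2\ \preceq\ \|\Pi\Omega\|^2S^t.$$
The first step is convexity of $x^{2t}$, viewed as an inequality between forms in two variables. The second holds because the middle modulus equals $|\sum_i\omega_iP_i|^{2t}$. The third is Lagrange's identity, applied to the real and imaginary parts of $\Pi\Omega$.

Fix $\epsilon$ and $\tilde E$, apply $\tilde E$, and average over $\epsilon'$ and $\phi$. The term containing $J-G$ vanishes, and the result follows with $Y=E(\|\Pi\Omega\|^2\mid\epsilon)$. ∎

## APPENDIX B

**Proof of Theorem 3**

By Lemma 6 it suffices to treat the fixed design problem. Let $c=\min_{|u|\le1}\mu'(u)>0$. Let $\psi$ be the twice continuously differentiable function with $\psi(0)=0$, with $\psi'=\mu$ on $[-1,1]$, and with $\psi''$ constant on each of the two remaining half-lines. Then $c\le\psi''\le1$.

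*Part (a).* For $\mathbf a=(a_1,\dots,a_R)\in\mathcal S_t^R$, put $\mathcal L(\mathbf a)=\sum_r\mathcal L_j(a_r)$. Set $\kappa=C_DR\sqrt m\,t^{-(j+1)/2}$. Let $f$ minimize $\sum_i\{\psi(f_i)-z_if_i\}$, to within $1$, over
$$\bigcup_{\mathbf a}\ \{\mathcal L(\mathbf a)+\kappa\operatorname{conv}(\mathcal A)\}.$$
This requires at most $(2V+1)^{Rt}$ convex programs, each of size polynomial in $m$, $RV^j$ and $|\mathcal A|$.

By Lemma 1, $\alpha$ belongs to the set indexed by some $\mathbf a_0$ that does not depend on $\epsilon$. Strong convexity gives
$$\tfrac c2\|f-\alpha\|^2\le\langle\epsilon,f-\alpha\rangle+1. \tag{6}$$
Let $\Pi_{\mathbf a}$ project onto $\mathcal L(\mathbf a)+\mathcal L(\mathbf a_0)$. For the selected $\mathbf a$, the vector $f-\alpha$ is an element of this space plus an element of $2\kappa\operatorname{conv}(\mathcal A)$. Consequently
$$\langle\epsilon,f-\alpha\rangle\le\|f-\alpha\|\max_{\mathbf a}\|\Pi_{\mathbf a}\epsilon\|+2\kappa\max_{\mathbf a,\,A\in\mathcal A}\langle\epsilon,(I-\Pi_{\mathbf a})A\rangle.$$

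Each space has dimension at most $2RV^j$. Taking a $1/2$-net of its unit sphere and using the sub-Gaussian maximal inequality gives
$$E\max_{\mathbf a}\|\Pi_{\mathbf a}\epsilon\|^2\le CR(V^j+t\log V).$$
The second maximum is over at most $V^{CRt}$ fixed vectors of norm at most one, so its mean is at most $C\sqrt{Rt\log V}$. Substitution in (6) yields
$$E\|f-\alpha\|^2\le CR(V^j+t\log V)+CR^{3/2}\sqrt{m\,t^{-j}\log V}.$$

*Part (c).* Minimize the same criterion over the span of the columns $(x_{i,k})_{i\le m}$, $k\in\mathcal K$, or over the convex hull of these columns and their negatives. Both sets contain $\alpha$. Inequality (6) gives $E\|f-\alpha\|^2\le CV^D$ in the first case and $E\|f-\alpha\|^2\le C\sqrt{m\log V}$ in the second.

*Part (b): the estimator.* Let $\theta\in\mathbb R^p$, $p=RV$, collect the latent vectors, and let $\theta_0$ be the true value. Let $Q_i(\theta)$ be the linear predictor at $X_i$, a polynomial of degree $D$.

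The function $\varphi(u)=\psi(u)-cu^2/2$ is convex. Let $T_x$ be its tangent line at $x$, for $x$ in the grid $m^{-1}\mathbb Z\cap[-1,1]$, and put
$$\bar\varphi=\max_xT_x,\qquad L(\theta)=\sum_i\{\bar\varphi(Q_i)+\tfrac c2Q_i^2-z_iQ_i\}.$$
Let $\mathbf v$ be the vector of monomials in $\theta$ of degree at most $(2t-1)D$. For $\deg F\le2D$ write $\mathbf M(F)=\tilde E(F\,\mathbf v\mathbf v')$.

The program at level $\Lambda$ asks for a pseudo-expectation of degree $4tD$ and symmetric matrices $W_1,\dots,W_m$ such that, in the semidefinite order,
$$W_i\succeq\mathbf M(T_x(Q_i))\ \text{ for all }i,x,\qquad \sum_i\big\{W_i+\mathbf M(\tfrac c2Q_i^2-z_iQ_i)\big\}\preceq\Lambda\,\mathbf M(1). \tag{7}$$
Its size is $m^Cp^{Ct}$. In the next paragraph, "poly" means polynomial in this size and in the input length.

Suppose $\Lambda\ge L(\theta_0)+1$. Choose a cube around $\theta_0$, of side $2^{-\mathrm{poly}}$, on which $L\le L(\theta_0)+1/4$. Let $\tilde E$ be the average over this cube, and let $W_i$ be the average of $\{\bar\varphi(Q_i)+1/(4m)\}\mathbf v\mathbf v'$. This point has entries at most $2^{\mathrm{poly}}$ and satisfies all the semidefinite constraints with margin $2^{-\mathrm{poly}}$. The ellipsoid method therefore finds a feasible point in poly time at every such level (Grötschel et al., 1988, Chapter 3).

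Since $|L(\theta_0)|\le C\sum_i(1+|z_i|)$, bisection over integer levels yields a solution of (7) with $\Lambda\le L(\theta_0)+2$. We return $f_i=\tilde EQ_i$.

*Part (b): the error.* Put $P_i=Q_i-\alpha_i$, and define $G,S$ as in Lemma 2. The maximum defining $\bar\varphi(\alpha_i)$ is attained at a grid point $x_i$ with $|x_i-\alpha_i|\le1/m$. Set $r_i=\varphi'(\alpha_i)-\varphi'(x_i)$, so that $\|r\|\le1$. Direct expansion gives
$$\sum_i\{T_{x_i}(Q_i)+\tfrac c2Q_i^2-z_iQ_i\}=L(\theta_0)+\tfrac c2S-G-\sum_ir_iP_i.$$
Also $\sum_ir_iP_i\preceq cS/4+1/c$. With $c_0=2+1/c$ and $G_1=(4/c)(G+c_0)$, the constraints (7) therefore imply $\mathbf M(S)\preceq\mathbf M(G_1)$.

The polynomial $S^{2t-1}$ is a sum of squares of polynomials of degree at most $(2t-1)D$. Using it as a multiplier, and then Young's inequality as an inequality between forms in two variables, we obtain
$$\tilde ES^{2t}\le\tilde E(G_1S^{2t-1})\le\tfrac1{2t}\tilde EG_1^{2t}+\big(1-\tfrac1{2t}\big)\tilde ES^{2t}.$$
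Thus $\tilde ES^{2t}\le\tilde EG_1^{2t}$.

Let $\zeta=(\tilde ES^{2t})^{1/2}$, so that $\tilde ES^t\le\zeta$. Lemma 2 and the relation $(G+c_0)^{2t}\preceq2^{2t}(G^{2t}+c_0^{2t})$ give
$$\zeta^2\le(8/c)^{2t}(Y\zeta+c_0^{2t}),\qquad\text{so}\qquad \zeta\le(8/c)^{2t}Y+(8c_0/c)^t.$$
The tangent inequality for $x^{2t}$ shows that $(\tilde ES)^{2t}\le\zeta^2$. Hence
$$\|f-\alpha\|^2=\sum_i(\tilde EP_i)^2\le\tilde ES\le C(Y^{1/t}+1).$$
Finally, since $t\le p$,
$$EY^{1/t}\le(EY)^{1/t}\le Ct\Big\{\frac{e(p+tD)}{tD}\Big\}^D\le\frac{Cp^D}{t^{D-1}}.\qquad∎$$

**Proof of Theorem 4**

For large $n$ the definitions give $M_0\ge M_*/C$, $t\le M\le M_0$ and $M\to\infty$, together with
$$N^j=t^{j-1}M_0\le(V/D)^j,\qquad t^{j-1}M_0^2\le n. \tag{8}$$

*Part (a).* The calculation follows the approach of Bandeira et al. (2020) to spiked Wishart models. Given $U$, each pair $(v_i,Z_i)$ is centered Gaussian with covariance $I+\Delta_U$, where
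$$\Delta_U=\begin{pmatrix}0&U'/K\\ U/K&-b\,UU'\end{pmatrix},\qquad b=1-\frac{1+n^{-2}}{K^2}\in[-1,1].$$
Let $h_\tau$ be the orthonormal Hermite polynomials in all the observations. By the Cauchy–Schwarz inequality, it suffices to show that
$$\sum_{1\le|\tau|\le2t}(E_{H_1}h_\tau)^2\to0.$$

Write $E_\Delta$ for expectation when each of the $M$ pairs has covariance $I+\Delta$. The Hermite generating function shows that $E_\Delta h_\tau$ vanishes for odd $|\tau|$, and is a homogeneous polynomial of degree $k$ in $\Delta$ for $|\tau|=2k$.

For small symmetric $\Delta_1,\Delta_2$, a Gaussian integral shows that the two likelihood ratios against $H_0$ have inner product $\det(I-\Delta_1\Delta_2)^{-M/2}$. Let $\bar U$ be an independent copy of $U$. By homogeneity, $\sum_{|\tau|=2k}(E_{H_1}h_\tau)^2$ is the expected coefficient of $x^k$ in
$$\det(I-x\Delta_U\Delta_{\bar U})^{-M/2}.$$

Put $\varrho=\langle U,\bar U\rangle$. The nonzero eigenvalues of $\Delta_U\Delta_{\bar U}$ are among the squares of the two roots of
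$$\lambda^2+b\varrho\lambda-\varrho/K^2=0.$$
Their moduli are at most $\chi=2(\varrho^2+|\varrho|/K^2)$. For $k\le t\le M$, the coefficient of $x^k$ is therefore bounded in absolute value by
$$\binom{M+k-1}{k}\chi^k\le(2eM\chi/k)^k.$$

For independent copies $u,\bar u$, the variable $s\langle u,\bar u\rangle$ is a sum of $s$ independent symmetric variables bounded by one, with total variance $s/B=t$. Bernstein's inequality gives $E|\langle u,\bar u\rangle|^q\le(Cq/N)^{q/2}$ for $1\le q\le2t$. Since $\varrho$ is a product of $j$ independent such inner products, the sum to be bounded is at most
$$\sum_{k=1}^t\Big\{\Big(\frac{CMk^{j-1}}{N^j}\Big)^k+\Big(\frac{CMk^{j/2-1}}{N^{j/2}K^2}\Big)^k\Big\}\le\sum_{k\ge1}\Big\{\Big(\frac{CM}{M_0}\Big)^k+\Big(C\sqrt{\frac M{M_0}}\Big)^k\Big\}.$$
Here we used $j\ge2$, $k\le t$ and (8). The right side tends to zero because $M/M_0\to0$.

*Part (b): the test.* By (8) we can choose $j$ disjoint groups of $N$ nodes and $D-j$ further nodes. Put
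$$\rho^2=\frac M{n\log n},\qquad \lambda=D^D\rho Ks^{j/2}.$$
Form a symmetric tensor $X_i$ as follows. The cell containing node $h_l$ of group $l$, for $l=1,\dots,j$, together with all the further nodes, has the value $\lambda Z_{i,(h_1,\dots,h_j)}$. All other cells are zero. If some entry exceeds one in absolute value, decide for $H_0$.

Otherwise generate $n$ independent observations. For each, choose $I$ uniformly from $\{1,\dots,M\}$ and pair $X_I$ with a response from $g_{\rho v_I}$. Run the procedure on these data, evaluate it at each $X_i$, and decide for $H_1$ if
$$\sum_{i=1}^M\{\bar\alpha(X_i)/\rho-v_i\}^2\le M/4. \tag{9}$$

*Under $H_1$.* We have $K^2s^j\le t^{j-1}M_0$, so (8) gives $\lambda^2\le C/\log^2n$. The $Z_i$ have $MN^j\le n$ coordinates in all. Given $U$, each is Gaussian with variance at most two. Hence all entries lie in $[-1,1]$ with probability tending to one.

Let $\gamma$ equal $u_l/(D\sqrt s)$ on group $l$, equal $1/D$ on each further node, and vanish elsewhere. Then $\|\gamma\|_1=1$. With $\nu$ uniform on $X_1,\dots,X_M$, this defines a member of $\mathcal P(V,1)$ for which
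$$\alpha_0(X_i)=\lambda D^{-D}s^{-j/2}\langle U,Z_i\rangle=\rho(v_i+w_i/n).$$
By (2), the squared Hellinger distance between the law of $n$ observations from this model and the law of the generated data is at most
$$\frac{\rho^2}{4nM}\sum_iw_i^2,$$
which tends to zero in probability. The assumed guarantee therefore applies to the generated data. Together with (2), it gives, with probability tending to one,
$$\frac1M\sum_i\{\bar\alpha(X_i)-\alpha_0(X_i)\}^2\le \frac{CM_*}{n\log^3n}=o(\rho^2).$$
So (9) holds with probability tending to one.

*Under $H_0$.* Condition on the $Z_i$ and on the random bits of the procedure. The vector $v$ is still standard normal. In all three models the Kullback–Leibler divergence of $g_\alpha$ from $g_0$ is at most $\alpha^2$. The mutual information between $v$ and the generated data is therefore at most $n\rho^2=M/\log n$.

If $v$ and the data were independent, Anderson's inequality would bound the probability of (9) by $P(\chi_M^2\le M/4)\le e^{-M/4}$. The data processing inequality now bounds its actual probability by
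$$\frac{M/\log n+\log2}{M/4}\to0.\qquad∎$$

**Proof of Corollary 5**

Theorem 3 with $t=\min(V,\lceil n^\delta\rceil)$ gives $\beta(\xi,\delta)\le\beta_+$.

To prove $\beta(\xi,\delta)\ge\xi$, give $D-1$ nodes the weight $1/D$, and give each remaining node the weight $\pm c_1/\sqrt n$ for a small constant $c_1\le1/D$. Condition (1) holds because $V\le\sqrt n$. Fill the cells that contain all of the first $D-1$ nodes with independent random signs, and set the other cells to zero.

The resulting regression has $V-D+1$ orthonormal predictors, with coefficients of order $n^{-1/2}$. Changing one sign changes the law of the data by Kullback–Leibler divergence at most $Cc_1^2$. Assouad's lemma and (2) give worst-case risk at least $V/(Cn)$. This is the term $j=1$ of $\beta_-$.

For $j\ge2$, write $\beta_j(\delta)$ for the $j$th term of $\beta_-$, and suppose that $\beta(\xi,\delta)<\beta_j(\delta)$. Then $\beta_j(\delta)>\xi$, which forces $\delta<\xi$. By continuity, some $\delta_1\in(\delta,\xi)$ has $\beta_j(\delta_1)>\beta(\xi,\delta)$.

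Take $t=\lceil n^{\delta_1}\rceil$. Then $M_*$ is of order $n^{\beta_j(\delta_1)}$, which exceeds $t\log^3n$ for large $n$. By Markov's inequality, some procedure with time $\exp\{n^{\delta+o(1)}\}$ meets the condition of Theorem 4(b). The resulting test contradicts (L). Hence $\beta(\xi,\delta)\ge\beta_-$.

For (a), if $\delta<\min(\xi,1-2\xi)$ then $\beta_2(\delta)>\xi$. If $\delta=\xi$, the first term of $\beta_+$ equals $\xi$. If $\delta\ge1-2\xi$, its term $j=1$ equals $\xi$.

In (b) and (c) the expressions for $\beta_-$ and $\beta_+$ coincide, and Theorem 3(c) supplies the polynomial time procedure. For the first claim in (d), compare the terms $j=1,2$ of $\beta_-$ with the term $j=1$ of $\beta_+$. For the second, compare the term $j=D$ of $\beta_-$ with the first term of $\beta_+$. ∎

## REFERENCES

Bandeira, A. S., Kunisky, D. and Wein, A. S. (2020) Computational hardness of certifying bounds on constrained PCA problems. In *Innovations in Theoretical Computer Science*.

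Barak, B. and Moitra, A. (2016) Noisy tensor completion via the sum-of-squares hierarchy. In *Conference on Learning Theory*.

Brennan, M. and Bresler, G. (2020) Reducibility and statistical-computational gaps from secret leakage. In *Conference on Learning Theory*.

Buhai, R.-D., Ding, J. and Tiegel, S. (2024) Computational-statistical gaps for improper learning in sparse linear regression. In *Conference on Learning Theory*.

Buhai, R.-D., Hsieh, J.-T., Jain, A. and Kothari, P. K. (2025) The quasi-polynomial low-degree conjecture is false. In *Foundations of Computer Science*.

Choo, D. and d'Orsi, T. (2021) The complexity of sparse tensor PCA. In *Advances in Neural Information Processing Systems*.

Ding, Y., Kunisky, D., Wein, A. S. and Bandeira, A. S. (2024) Subexponential-time algorithms for sparse PCA. *Foundations of Computational Mathematics*, **24**.

Foster, D. J. and Risteski, A. (2019) Sum-of-squares meets square loss: fast rates for agnostic tensor completion. In *Conference on Learning Theory*.

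Grötschel, M., Lovász, L. and Schrijver, A. (1988) *Geometric Algorithms and Combinatorial Optimization*. Springer.

Guha, S. and Rodriguez, A. (2018) Bayesian regression with undirected network predictors with an application to brain connectome data. *arXiv:1803.10655*.

Guhaniyogi, R. and Guha, S. (n.d.) Convergence rate for predictive densities of Bayesian generalized linear models with a scalar response and symmetric tensor predictor. Manuscript.

Haussler, D., Littlestone, N. and Warmuth, M. K. (1994) Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, **115**, 248–292.

Hoeffding, W. (1948) A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, **19**, 293–325.

Holmgren, J. and Wein, A. S. (2021) Counterexamples to the low-degree conjecture. In *Innovations in Theoretical Computer Science*.

Hopkins, S. B. (2018) *Statistical Inference and the Sum of Squares Method*. Ph.D. thesis, Cornell University.

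Johnston, N., Lovitz, B. and Vijayaraghavan, A. (2023) Computing linear sections of varieties: quantum entanglement, tensor decompositions and beyond. In *Foundations of Computer Science*.

Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2024) Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. In *Conference on Learning Theory*.

Kunisky, D., Wein, A. S. and Bandeira, A. S. (2019) Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. *arXiv:1907.11636*.

Lasserre, J. B. (2001) Global optimization with polynomials and the problem of moments. *SIAM Journal on Optimization*, **11**, 796–817.

Luo, Y. and Zhang, A. R. (2024) Tensor-on-tensor regression: Riemannian optimization, over-parameterization, statistical-computational gap and their interplay. *The Annals of Statistics*, **52**.

Pisier, G. (1981) Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, exposé 5.

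Tsybakov, A. B. (2003) Optimal rates of aggregation. In *Learning Theory and Kernel Machines*, 303–313. Springer.

Wein, A. S., El Alaoui, A. and Moore, C. (2019) The Kikuchi hierarchy and tensor PCA. In *Foundations of Computer Science*.

Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2014) Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. In *Conference on Learning Theory*.
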